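\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Top}{Top}

\begin{document}

\title{Converses to the independence of records from partial comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an independent and identically distributed (i.i.d.) sequence with a continuous distribution, the record events arising from compatible partial comparisons are independent, and an observation compared with $c-1$ others is a record with probability $1/c$. We ask which other infinite sequences have such independence, for all compatible comparison sets. With no assumption on the sequence, independence together with the probabilities $1/c$ forces the ranks to be uniform. A stationary sequence has the independence property if and only if it is ranked like the negated lifetimes in a Marshall--Olkin shock model. In particular, a stationary sequence without ties has the property if and only if it is exchangeable.

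We also find all functions of $c$ that can replace $1/c$, and all distributions for which an i.i.d.\ sequence has the property. The latter result gives discrete approximations that preserve independence exactly.

\vspace{0.1in} \noindent \textbf{Key words:} Records, partial comparisons, exchangeability, Marshall--Olkin distribution, $F^\alpha$-scheme.

\vspace{0.1in} \noindent \textbf{AMS 2020 Subject Classification:} Primary: 60G70, 62E10; Secondary: 60G09, 60G10, 60C05.
\end{abstract}

\section{Introduction}

The record events of an i.i.d.\ sequence with a continuous distribution are independent, and the $n^{th}$ has probability $1/n$. This is the Dwass--R\'enyi theorem (see Nevzorov (2001)). Ganesan (2018) showed that independence persists when each observation is compared with only some of its predecessors, provided that the comparison sets are compatible. In this paper we ask for the converse: \emph{which random sequences have independent records for all compatible comparison sets?}

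Total comparisons alone say little about a dependent sequence. For instance, place the $n^{th}$ value above all earlier ones with probability $1/n$ and below all of them otherwise, independently for each $n$. The record events then have the classical law. Accordingly, the converses that we know of begin with a model for the joint distribution. For \emph{independent} observations, Nevzorov (1986) and Borovkov and Pfeifer (1995) use independence properties of record indicators to characterize the $F^\alpha$-scheme, in which the distribution functions are powers of a single one. See Vila and Almeida (2026) for related results on maxima. Ballerini (1994) and Nevzorova, Nevzorov and Balakrishnan (1997) work with Archimedean copula processes. With partial comparisons no such model is needed, and we obtain the dependence structure as a conclusion. Our main result is the classification of stationary sequences in Theorem~\ref{thm_stat}.

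\subsection*{Arbitrary sequences}
Let $\{X_n\}_{n\geq1}$ be real random variables on $(\Omega,\mathcal F,\PP)$. Write $[n]=\{1,\ldots,n\}$ and $M(S)=\max_{i\in S}X_i$, with $M(\emptyset)=-\infty$. For a finite nonempty set $S$ with largest element $n$, define the record event
\[A(S):=\{X_n>M(S\setminus\{n\})\}.\]
Ties are allowed, and a tie is not a record. A \emph{chain} of length $k$ is a family of finite nonempty sets
\[S_1\subset\cdots\subset S_k\quad\text{with}\quad \max S_1<\cdots<\max S_k.\]
These are the compatibility conditions of Ganesan (2018), for the indices $n_t=\max S_t$ and the comparison sets $\mathcal C(n_t)=S_t\setminus\{n_t\}$. We say that $\{X_n\}$ has \emph{independent partial records} if $A(S_1),\ldots,A(S_k)$ are independent for every chain. Theorem~1 of that paper states that an i.i.d.\ sequence with a continuous density satisfies
\begin{equation}\label{classical}
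\PP\Big(\bigcap_{j=1}^kA(S_j)\Big)=\prod_{j=1}^k\frac1{\#S_j}.
\end{equation}

The \emph{ranking} of $(X_i)_{i\in S}$ is the partition of $S$ into blocks of equal values, listed from the largest value down. It is \emph{uniform} if each of the $(\#S)!$ rankings without ties has probability $1/(\#S)!$. An infinite sequence has a uniform ranking if each initial segment does.

\begin{Theorem}\label{thm_conv}
An infinite sequence of real random variables satisfies~\eqref{classical} for every chain if and only if its ranking is uniform. Neither the sequence nor the chains can be given bounded length:\\
$(a)$ For every $n\geq4$, some vector $(X_1,\ldots,X_n)$ without ties satisfies~\eqref{classical} for all chains in $[n]$ and has a nonuniform ranking.\\
$(b)$ For every $k\geq1$, some stationary sequence without ties satisfies~\eqref{classical} for all chains of length at most $k$ and has a nonuniform ranking.
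\end{Theorem}

Next we leave the record probabilities unspecified. Recall that $\xi_k$ converges \emph{stably} to a random probability measure $\mu$ if $\EE[hf(\xi_k)]\to\EE[h\int f\,d\mu]$ for all bounded random variables $h$ and bounded continuous functions $f$.

\begin{Theorem}\label{thm_alpha}
Let $\{X_n\}$ take values in an open interval $\mathcal J$, almost surely without ties. Suppose that some subsequence converges stably to a random probability measure on $\mathcal J$ whose distribution function $F$ is continuous and strictly increasing on $\mathcal J$. Then $\{X_n\}$ has independent partial records if and only if the variables $F(X_n)$ are independent and $\PP(F(X_n)\leq u)=u^{\alpha_n}$ on $(0,1)$ for some constants $\alpha_n>0$.
\end{Theorem}

For nonrandom $F$, this characterizes the $F^\alpha$-scheme without assuming that the observations are independent.

\subsection*{Stationary sequences}
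Let $\Gamma_1,\Gamma_2,\ldots$ be i.i.d.\ nonempty random subsets of $[n]$, called shocks, with $\PP(i\in\Gamma_1)>0$ for each $i$. Put $\tau_i=\min\{t:i\in\Gamma_t\}$. A random ranking with the law of the ranking of $(-\tau_1,\ldots,-\tau_n)$ is called a \emph{Marshall--Olkin ranking}. Letting the shocks arrive at Poisson times leaves the ranking unchanged and gives the multivariate exponential lifetimes of Marshall and Olkin (1967).

Such a ranking has independent partial records. Indeed, $A(S)$ says that the first shock meeting $S$ meets it only in $\max S$. Given this event, the rest of $S$ is ranked by later shocks, so its ranking has the unconditional law. That ranking determines all preceding events of the chain. For example, the moving maxima $X_n=\max(Z_n,Z_{n+1})$ of a continuous i.i.d.\ sequence have independent partial records.

\begin{Theorem}\label{thm_stat}
A stationary sequence of real random variables has independent partial records if and only if $(X_1,\ldots,X_n)$ has a Marshall--Olkin ranking for every $n$.
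\end{Theorem}

No ergodicity, mixing or continuity is assumed. In the absence of ties we obtain a theorem of de Finetti type.

\begin{Corollary}\label{cor_exch}
A stationary sequence that almost surely has no ties has independent partial records if and only if it is exchangeable. If it is also ergodic, this holds if and only if it is i.i.d.
\end{Corollary}

\subsection*{Record probabilities and discrete approximations}
In~\eqref{classical}, the probability of a record depends only on the number of comparisons. The next result lists all possibilities of this kind. Stationarity is not assumed.

\begin{Theorem}\label{thm_prob}
Let $p_2,p_3,\ldots$ be real numbers. There is an infinite sequence with independent partial records and with $\PP(A(S))=p_{\#S}$ whenever $\#S\geq2$ if and only if
\begin{equation}\label{pc}
1-p_c=(1-\beta)\frac{\Phi(c-1)}{\Phi(c)},\qquad \Phi(c)=\int\sum_{j=0}^{c-1}(1-x)^j\,\Lambda(dx),
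\end{equation}
for some $\beta\in[0,1]$ and some probability measure $\Lambda$ on $[\beta,1]$.
\end{Theorem}

With $\beta=0$, the point mass at zero gives $p_c=1/c$, and Lebesgue measure gives $p_c=1/(cH_c)$, where $H_c$ is the harmonic number.

Ganesan (2018) also approximates a smooth, compactly supported density on a grid of spacing $1/m$. There~\eqref{classical} holds up to an error $D/m$, with $D$ depending on the chain. Our last result identifies the approximations that keep independence exact.

\begin{Theorem}\label{thm_disc}
An i.i.d.\ sequence has independent partial records if and only if either its distribution is continuous, or there are $q\in[0,1)$ and $x_0>x_1>\cdots$ with $\PP(X_1=x_j)=(1-q)q^j$ for $j\geq0$.

In particular, let an i.i.d.\ sequence with a continuous distribution function $F$ be rounded down to the grid $\{F^{-1}(e^{-j/m}):j\geq1\}$. The rounded sequence has independent partial records, and for every chain the two sides of~\eqref{classical} differ by at most $1/(2m)$.
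\end{Theorem}

Several ingredients come from earlier work. Probing a sample with an additional observation is the idea behind Nevzorov's characterization. We extract such observations from the sequence itself, as in the subsequence principle of Aldous (1977). The limiting orders in Lemma~\ref{lem_test} are of the type classified by Jacka and Warren (2007). Exchangeable Marshall--Olkin rankings are the regenerative composition structures of Gnedin and Pitman (2005). They obtain the functions $\Phi$ from the regenerative property, and note that among fixed laws on the integers only the geometric law gives that property. The main work here is to derive regeneration from record events alone, without exchangeability.

The paper is organized as follows. Section~\ref{sec2} contains the proofs of Theorems~\ref{thm_conv} and~\ref{thm_alpha}. Theorem~\ref{thm_stat} and Corollary~\ref{cor_exch} are proved in Section~\ref{sec3}, and Theorems~\ref{thm_prob} and~\ref{thm_disc} in Section~\ref{sec4}.

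\section{Proof of Theorems~\ref{thm_conv} and~\ref{thm_alpha}}\label{sec2}

After an increasing homeomorphism, we may assume that $0<X_n<1$. We use two standard facts about random elements of compact metric spaces (H\"ausler and Luschgy (2015), Chapter~3). Every sequence has a stably convergent subsequence. Also, if $\xi_k\to\mu$ stably and $Y$ has conditional law $\mu$ given $\mathcal F$, then $(\eta,\xi_k)\to(\eta,Y)$ in law for every $\mathcal F$-measurable $\eta$.

A strict inequality can become a tie in the limit, so we keep track of the side from which a value is approached. Order $\mathbb L=\mathbb R\times\{-1,0,1\}$ lexicographically, call the second coordinate the \emph{mark}, and identify $x$ with $(x,0)$. Write $y\prec y'$, and say that $y'$ \emph{beats} $y$, if either $y<y'$, or $y=y'$ and the common mark is $-1$.

\begin{Lemma}\label{lem_test}
Every subsequence of $\{X_n\}$ has a further subsequence $\{X_{m_k}\}$ for which there is a random probability measure $\nu$ on $\mathbb L$ with the following properties. Here $Y_1,Y_2,\ldots$, called tests, are conditionally i.i.d.\ with law $\nu$ given $\mathcal F$.\\
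$(i)$ $X_{m_k}$ converges stably to the first marginal $\mu$ of $\nu$, and nonzero marks occur only at atoms of $\mu$.\\
$(ii)$ $\PP(X_{m_k}<\xi)\to\PP(Y_1<\xi)$ for every bounded $\mathcal F$-measurable $\xi$.\\
$(iii)$ The joint law of the record events of $X_1,\ldots,X_n,Y_1,\ldots,Y_r$, defined using $\prec$, is a limit of the corresponding laws for lists $X_1,\ldots,X_n,X_{l_1},\ldots,X_{l_r}$ with $n<l_1<\cdots<l_r$.
\end{Lemma}

By $(iii)$, the extended list inherits independence of partial records. It also inherits any formula for $\PP(A(S))$ that depends only on $\#S$.

\medskip
\emph{Proof of Lemma~\ref{lem_test}}: Pass to a subsequence converging stably to some $\mu$, and let $y_1,y_2,\ldots\in[0,1]$ be random variables that include all atoms of $\mu$. Along a further subsequence, $(X_{m_k},(\sgn(X_{m_k}-y_l))_{l\geq1})$ converges stably. Let $(Z_j,(\sigma_{j,l})_{l\geq1})$ be conditionally i.i.d.\ samples from the limit. Put $Y_j=(Z_j,\sigma_{j,l})$ for the first $l$ with $Z_j=y_l$, and $Y_j=(Z_j,0)$ if there is none. This defines $\nu$, and $(i)$ holds.

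Consider the list $\xi,X_1,\ldots,X_n,X_{m_{k_1}},\ldots,X_{m_{k_r}}$. Take its joint law with the $y_l$, the signs of its entries relative to each $y_l$, and the outcomes of all comparisons between its entries. Let $k_r,k_{r-1},\ldots,k_1\to\infty$ in this order, along a nonprincipal ultrafilter. A limit law exists by compactness. By stable convergence, the last $r$ entries and their signs become the $Z_j$ and $\sigma_{j,l}$.

It remains to identify the limiting outcome of a comparison involving a test. We use the portmanteau theorem. If the two limiting values differ, they decide the outcome. If they are equal, their common value is almost surely some $y_l$. The two signs then decide the outcome, in agreement with the order of $\mathbb L$, unless they are equal and nonzero. In that case both entries are tests. For each $k$ and $\epsilon>0$,
\[\limsup_{k'\to\infty}\PP\big(0<|X_{m_k}-y_l|\leq|X_{m_{k'}}-y_l|\leq\epsilon\big)\leq\EE\,\mu\{x:0<|x-y_l|\leq\epsilon\}.\]
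The right side does not depend on $k$ and tends to zero with $\epsilon$. So the outcome is almost surely the one in which the later entry is strictly closer to $y_l$. The later entry is thus larger if the sign is $-1$ and smaller if it is $1$. This proves $(iii)$. Since the limit does not depend on the ultrafilter, it also proves $(ii)$.\qed

\medskip
Call an atom of $\nu$ with mark $-1$ \emph{rising}, and put $b(y)=\nu\{y':y'\prec y\}$.

\begin{Lemma}\label{lem_rise}
Suppose that $\{X_n\}$ has independent partial records and that $\nu$ has a rising atom with positive probability. Then there are a constant $\beta>0$ and a random variable $z$ such that, almost surely, $\nu$ has mass $\beta$ at $(z,-1)$ and no mass above it. Moreover, $\PP(X_i<z)\in\{0,1\}$ for every $i$.
\end{Lemma}

\emph{Proof of Lemma~\ref{lem_rise}}: Let $w^*$ be the largest mass of a rising atom, and let $\beta>0$ be its essential supremum. Let $w\leq w^*$ be the mass of the rising atom that has no mass above it. Each of $w,w^*$ is zero if there is no such atom. Up to a null set, $b(Y_1)=1$ exactly when $Y_1$ is this top rising atom. Hence
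\[\PP(Y_j\text{ beats }Y_1,\ldots,Y_{j-1})=\EE\, b(Y_1)^{j-1}\longrightarrow\EE w.\]
By independence, the product of the first $k$ of these probabilities equals $\PP(Y_1\prec\cdots\prec Y_k)\geq\EE(w^*)^k$. Taking $k^{th}$ roots gives $\EE w\geq\beta$, so $w=\beta$ almost surely.

In the same way,
\[\PP(Y_j\text{ beats }X_i,Y_1,\ldots,Y_{j-1})\longrightarrow\beta\,\PP(X_i<z),\]
and the product of the first $k$ terms is $\PP(X_i\prec Y_1\prec\cdots\prec Y_k)\geq\beta^k\PP(X_i<z)$. If $\PP(X_i<z)>0$, taking $k^{th}$ roots gives $\PP(X_i<z)=1$.\qed

\begin{Lemma}\label{lem_cont}
Suppose that $\{X_n\}$ has independent partial records and that the distribution function $F$ of $\mu$ is almost surely continuous. Put $G_S(v)=\PP(F(M(S))\leq v)$. For finite nonempty sets $S_1\subseteq\cdots\subseteq S_k$ and $0<v_1<\cdots<v_k<v_{k+1}=1$,
\begin{equation}\label{prod}
\PP\big(F(M(S_j))\leq v_j\text{ for all }j\leq k\big)=\prod_{j=1}^kG_{S_j}(v_j/v_{j+1}).
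\end{equation}
\end{Lemma}

\emph{Proof of Lemma~\ref{lem_cont}}: The variables $F(Y_j)$ are i.i.d.\ uniform and independent of $\mathcal F$. Therefore
\begin{equation}\label{one}
\PP\big(Y_r>\max(M(S),Y_1,\ldots,Y_{r-1})\big)=\int_0^1w^{r-1}G_S(w)\,dw.
\end{equation}
Fix integers $a_j\geq0$ and put $r_j=a_1+\cdots+a_j+j$. The events in~\eqref{one} with $(S,r)=(S_j,r_j)$ come from a chain in the extended list. Writing $G(v)$ for the left side of~\eqref{prod}, their independence gives
\[\int_{0<v_1<\cdots<v_k<1}G(v)\prod_jv_j^{a_j}\,dv=\prod_j\int_0^1w_j^{r_j-1}G_{S_j}(w_j)\,dw_j.\]
The substitution $v_j=w_j\cdots w_k$ has Jacobian $\prod_jw_j^{j-1}$. It shows that the two sides of~\eqref{prod} have the same integral against every monomial in $v$, so they agree almost everywhere. Both are right continuous in $(w_1,\ldots,w_k)$, so they agree everywhere.\qed

\medskip
\emph{Proof of Theorem~\ref{thm_conv}}: A uniform ranking satisfies~\eqref{classical}, being the ranking of a continuous i.i.d.\ sequence. Conversely, assume~\eqref{classical} and take tests from Lemma~\ref{lem_test}. Since $\PP(Y_1\prec\cdots\prec Y_k)=1/k!$ is eventually smaller than $\beta^k$ for any $\beta>0$, there are no rising atoms. Thus $\PP(Y_1<Y_2)=1/2$, and symmetry gives $\PP(Y_1=Y_2)=0$. So $\nu$, and hence $\mu$, has no atoms.

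The left side of~\eqref{one} equals $1/(\#S+r)$ for all $r\geq1$, which gives $G_S(v)=v^{\#S}$. For distinct $i_1,\ldots,i_k$, take $S_j=\{i_1,\ldots,i_j\}$ in~\eqref{prod} to get
\[\PP\big(F(X_{i_j})\leq v_j\text{ for all }j\big)=\prod_j(v_j/v_{j+1})^j=\prod_jv_j.\]
The $F(X_i)$ are therefore i.i.d.\ uniform. They are distinct and $F$ is nondecreasing, so their ranking is that of the $X_i$.

To prove $(a)$, consider the four rankings without ties in which $X_1,X_2$ take the top two places, $X_3,X_4$ take the next two, and the rest follow in a fixed order. Modify the uniform law by adding $\sgn(X_2-X_1)\sgn(X_4-X_3)/n!$ to the probability of each. On these four rankings, $A(S)$ depends on the first sign only if $S=\{1,2\}$, and on the second only if $S=\{3,4\}$. No chain contains both sets, so the left side of~\eqref{classical} is unchanged.

To prove $(b)$, concatenate independent blocks of length $L=2k+2$, each with density $1+s(u)$ on $(0,1)^L$. Here $s(u)$ is the sign of the permutation that sorts $u$. Fix a chain of length at most $k$. In each block, at least $k+2$ indices are not maxima of sets in the chain, and two of these belong to exactly the same sets of the chain. Exchanging their values preserves $\bigcap_jA(S_j)$ and reverses the sign of that block. When the product of the block densities is expanded, every term other than $1$ therefore integrates to zero over this event. So~\eqref{classical} holds.

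An independent uniform shift in $\{0,\ldots,L-1\}$ makes the sequence stationary and preserves~\eqref{classical} for these chains. For some offset, all successive blocks have sign $1$. This event has probability zero under a uniform ranking.\qed

\medskip
\emph{Proof of Theorem~\ref{thm_alpha}}: If the $F(X_n)$ have the stated law, then the $-\log F(X_n)$ are independent exponential variables. The ranking is then a Marshall--Olkin ranking with singleton shocks.

Conversely, \eqref{prod} with $S_1=S_2=S$ gives $G_S(xy)=G_S(x)G_S(y)$ on $(0,1)$. Since $0<F(X_i)<1$, it follows that $G_S(v)=v^{\alpha(S)}$ with $0<\alpha(S)<\infty$. Let $S,T$ be disjoint and nonempty. By~\eqref{prod}, the joint distribution function of $F(M(S))$ and $F(M(S\cup T))$ is $v_1^{\alpha(S)}v_2^{\alpha(S\cup T)-\alpha(S)}$ for $v_1<v_2$. Integrating its mixed derivative over this region gives
\[\PP(M(S)<M(T))=1-\frac{\alpha(S)}{\alpha(S\cup T)}.\]
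As there are no ties, this and the same expression with $S,T$ interchanged sum to one. So $\alpha$ is additive. Put $\alpha_i=\alpha(\{i\})$. With $S_j=\{i_1,\ldots,i_j\}$, the right side of~\eqref{prod} is $\prod_jv_j^{\alpha_{i_j}}$, as required.\qed

\section{Proof of Theorem~\ref{thm_stat} and Corollary~\ref{cor_exch}}\label{sec3}

In the stationary case the limit measures can have atoms, and one measure need not distinguish all the observed values. We therefore use tests of several types. The first lemma shows that marks are no longer needed.

\begin{Lemma}\label{lem_ties}
If $\{X_n\}$ is stationary and has independent partial records, then
\[\lim_{\epsilon\to0}\ \sup_{i<j}\ \PP(0<|X_i-X_j|<\epsilon)=0.\]
\end{Lemma}

\emph{Proof of Lemma~\ref{lem_ties}}: We first show that no measure $\nu$ from Lemma~\ref{lem_test} has rising atoms. Otherwise take $\beta$ and $z$ from Lemma~\ref{lem_rise}. Since $\PP(X_{m_k}<z)\to1$, some $X_m$ is almost surely below $z$. If $X_i\geq z$ almost surely for another $i$, then $\EE X_i>\EE X_m$, contrary to stationarity. Thus $X_i<z$ almost surely for all $i$. The measure $\mu$ charges $z$ and is carried by $[0,\sup_iX_i]$, so $z=\sup_iX_i$.

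The variable $\sup_{i\geq m}X_i$ is at most $z$ and has the same law, so it equals $z$ almost surely. Hence the law of $(X_m,z)$ does not depend on $m$. By Lemma~\ref{lem_test}$(ii)$,
\[\PP(z-\epsilon\leq X_1<z)=\lim_k\PP(z-\epsilon\leq X_{m_k}<z)\geq\beta\]
for every $\epsilon>0$, which is impossible.

Next put $\eta(\epsilon)=\sup_{i<j}\PP(0<X_i-X_j<\epsilon)$. If $\eta(\epsilon)\not\to0$, there are $\delta>0$, $\epsilon_k\to0$ and $m_k$ with $\PP(0<X_1-X_{m_k}<\epsilon_k)\geq\delta$. Necessarily $m_k\to\infty$. Applying Lemma~\ref{lem_test} to this subsequence gives $\PP(X_1-\epsilon\leq Y_1<X_1)\geq\delta$ for all $\epsilon>0$. Then $\PP(Y_1=(X_1,-1))\geq\delta$, which gives a rising atom. So $\eta(\epsilon)\to0$.

If the lemma fails, there are therefore $\delta>0$, $\epsilon_k\to0$ and increasing $m_k$ such that the events $H_k=\{0<X_{m_k}-X_1<\epsilon_k\}$ have probability at least $\delta$. We may assume that $\ind_{H_k}\to h$ weakly in $L^2$. On $H_k\cap H_l$ we have $0<X_{m_k}-X_{m_l}<\epsilon_k$, unless $0<X_{m_k}-X_1<\epsilon_l$. The probability of this exception vanishes as $l\to\infty$. Hence $\eta(\epsilon_k)\geq\EE[\ind_{H_k}h]\to\EE h^2\geq\delta^2$, a contradiction.\qed

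\medskip
A \emph{test system} consists of finitely many real random variables $(\xi_i)_{i\in E}$ and finitely many random probability measures $(\mu_\theta)_{\theta\in\Theta}$ on $\mathbb R$. A test of type $\theta$ is a sample from $\mu_\theta$. Different tests are conditionally independent given the underlying $\sigma$-field. The system is \emph{separating} if, almost surely, whenever $\xi_i<\xi_j$, some $\mu_\theta$ charges $(\xi_i,\xi_j]$. A \emph{test event} is an event
\begin{equation}\label{testev}
\bigcap_{j=1}^k\Big\{Y_{r_j}>\max\Big(\max_{i\in S_j}\xi_i,\,Y_1,\ldots,Y_{r_j-1}\Big)\Big\},
\end{equation}
where the tests have any prescribed types, $1\leq r_1<\cdots<r_k$, and the sets $S_1\subseteq\cdots\subseteq S_k\subseteq E$ may be empty.

\begin{Lemma}\label{lem_uniq}
If two separating test systems with the same index sets give the same probability to every test event, then the ranking of $(\xi_i)_{i\in E}$ has the same law in both.
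\end{Lemma}

\emph{Proof of Lemma~\ref{lem_uniq}}: Fix tests $Y_1,\ldots,Y_N$ of prescribed types. Let $\pi=(J_1,\ldots,J_k)$ be an ordered partition of $[N]$ and let $D=(D_1,\ldots,D_k)$ be a list of subsets of $E$. Let $H(\pi,D)$ be the event that the tests have ranking $\pi$ and that, for each $j$, their common value on $J_j$ exceeds all $\xi_i$ with $i\in D_j$. We show that the test probabilities determine $\PP(H(\pi,D))$, by downward induction on $\|\pi\|=\sum_jj\,\#J_j$.

Choose $l_j\in J_j$. Let $G$ be the event that, for each $j$, the test $Y_{l_j}$ exceeds all $\xi_i$ with $i\in D_j$ and all tests in $J_{j+1}\cup\cdots\cup J_k$. This is a test event: list the blocks in the order $J_k,\ldots,J_1$, with $l_j$ first in $J_j$, and use the sets $D_j\cup\cdots\cup D_k$.

Split $G$ according to the actual ranking $\pi'$ of the tests. Each piece is an event $H(\pi',D')$, where $D'$ assigns $D_j$ to the block containing $l_j$ and the empty set to the other blocks. The piece with $\pi'=\pi$ is $H(\pi,D)$. On $G$, every test in $J_j$ lies below the $j-1$ distinct values $Y_{l_1},\ldots,Y_{l_{j-1}}$, so its block number in $\pi'$ is at least $j$. Every other piece thus has $\|\pi'\|>\|\pi\|$, which completes the induction.

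Summing over $\pi$ determines all mixed moments of the array $(\ind\{\xi_i<Y_l\})_{i,l}$, and hence its law. Now take an infinite list of tests in which every type occurs infinitely often. By separation, almost surely $\xi_i<\xi_j$ if and only if $\xi_i<Y_l\leq\xi_j$ for some $l$. So the array determines the ranking.\qed

\medskip
\emph{Proof of Theorem~\ref{thm_stat}}: Sufficiency was shown in the introduction. Let $\{X_n\}$ be stationary with independent partial records. In the first three steps we prove that, for finite nonempty $S\subseteq T$,
\begin{equation}\label{key}
\text{the ranking of }(X_i)_{i\in S}\text{ is independent of }\{M(S)<M(T)\}.
\end{equation}

\emph{Step 1: Construction of the tests.} Extend the sequence to a two-sided one on its canonical space, with shift $\vartheta$. Let $\mathcal K$ be the $\sigma$-field generated by the eigenfunctions of $\vartheta$. We use the Koopman--von Neumann decomposition, which does not require ergodicity (Eisner et al.\ (2015), Chapters 16 and 17). It states that the eigenfunctions span a dense subspace of $L^2(\mathcal K)$, and that if $\EE[f|\mathcal K]=0$ with $f,g\in L^2$, then $\EE[g\cdot f\circ\vartheta^m]\to0$ outside a set of integers $m$ of density zero.

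For finitely many eigenvalues $\lambda$, the set of $m$ for which all $|\lambda^m-1|<\epsilon$ has positive lower density. By separability of $L^2$, we can therefore choose $m_k\to\infty$ such that $f\circ\vartheta^{m_k}\to\EE[f|\mathcal K]$ weakly for every $f\in L^2$. In particular, $X_{i+m_k}$ converges stably to the conditional law $\mu_i$ of $X_i$ given $\mathcal K$.

For any probability measure $\mu$ and any $x$, the set $\{y>x:\mu((x,y])=0\}$ is $\mu$-null. Taking rational $x$, we get that almost surely
\begin{equation}\label{sep}
\mu_i((x,X_i])>0\quad\text{for all }i\text{ and all }x<X_i.
\end{equation}
So $(X_i,\mu_i)_{i\in E}$ is a separating system for every finite $E$.

Let $Y_1,\ldots,Y_r$ have types $i_1,\ldots,i_r$. The list $X_1,\ldots,X_n,Y_1,\ldots,Y_r$ is the limit in law of
\[X_1,\ldots,X_n,X_{i_1+m_{k_1}},\ldots,X_{i_r+m_{k_r}}\]
as $k_r,\ldots,k_1\to\infty$ in this order. By Lemma~\ref{lem_ties}, the continuous function $\min(1,(X_j-X_i)_+/\epsilon)$ approximates $\ind\{X_i<X_j\}$ in $L^1$, uniformly in $i,j$. Hence the joint law of the record events converges too. The extended list thus has independent partial records, for every choice of types.

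\emph{Step 2: Conditioning on a test event.} Let $\Pi$ be an event of positive probability determined by the ranking of $(X_i)_{i\in S}$. Let $C$ be a test event~\eqref{testev} for $(X_i,\mu_i)_{i\in T}$ with $S_1\supseteq S$. We claim that
\begin{equation}\label{indC}
\PP(\Pi\cap C)=\PP(\Pi)\PP(C).
\end{equation}
We may assume that $\PP(C)>0$. Put $Z=Y_{r_1}$ and $V_i=\mu_i((-\infty,Z))$ for $i\in S$. On $C$ we have $X_i<Z$, so $V_i>0$ by~\eqref{sep}. Let $\mu_i^Z$ be $\mu_i$ conditioned on $(-\infty,Z)$. Under $\PP(\cdot\,|C)$, the system $(X_i,\mu_i^Z)_{i\in S}$ is separating.

Let $B$ be a test event for $(X_i,\mu_i)_{i\in S}$ that uses $d_i$ tests of type $i$. For integers $a_i\geq d_i$, insert $a_i$ fresh tests of each type $i\in S$ before the tests of $C$, and realize $B$ on the first of them. Let $C_a$ be the event that $C$ occurs and all fresh tests are below $Z$. Since $S\subseteq S_1$, the record events making up $B$ and $C_a$ belong to one chain. By Step~1, $\PP(B\cap C_a)=\PP(B)\PP(C_a)$.

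On $C$, let $\Psi$ be the conditional probability of $B$ when its tests are drawn from the measures $\mu_i^Z$, given $\mathcal F$ and the tests of $C$. Integrating out the fresh tests turns the last identity into
\[\EE\Big[\ind_C\,(\Psi-\PP(B))\prod_{i\in S}V_i^{a_i}\Big]=0\qquad\text{whenever all }a_i\geq d_i.\]
So the image under $(V_i)_{i\in S}$ of the signed measure $\ind_C(\Psi-\PP(B))\prod_iV_i^{d_i}\,d\PP$ has all moments zero, and therefore vanishes. As $\prod_iV_i^{d_i}>0$ on $C$, we conclude that $\EE[\Psi|C]=\PP(B)$.

The conditioned system thus has the same test probabilities as $(X_i,\mu_i)_{i\in S}$. Lemma~\ref{lem_uniq} gives $\PP(\Pi|C)=\PP(\Pi)$, proving~\eqref{indC}.

\emph{Step 3: Conditioning on the ranking.} Consider the system with the two variables $\xi_1=M(S)$ and $\xi_2=M(T)$, whose tests of type $i\in T$ are $\max(Y,M(S))$ with $Y$ drawn from $\mu_i$. By~\eqref{sep}, it is separating under both $\PP$ and $\PP(\cdot\,|\Pi)$.

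In a test event for this system, the first condition is void if $r_1=1$ and $S_1=\emptyset$. Every other condition involves a maximum that is at least $M(S)$. It is therefore equivalent to
\[Y_{r_j}>\max(M(S_j'),Y_1,\ldots,Y_{r_j-1}),\]
where $S_j'=T$ if $\xi_2$ appears in the condition, and $S_j'=S$ otherwise. So each test event is either certain or an event $C$ of Step~2. By~\eqref{indC}, it has the same probability under $\PP$ and $\PP(\cdot\,|\Pi)$. Lemma~\ref{lem_uniq} gives $\PP(\xi_1<\xi_2|\Pi)=\PP(\xi_1<\xi_2)$, proving~\eqref{key}.

\emph{Step 4: The shocks.} Put $\Top(S)=\{i\in S:X_i=M(S)\}$ and $\Gamma=\Top([n])$. For $S\subseteq[n]$, the event $\{\Gamma\cap S\neq\emptyset\}$ equals $\{M(S)=M([n])\}$, and on it $\Top(S)=\Gamma\cap S$. If this event has positive probability, then~\eqref{key} gives
\begin{equation}\label{top}
\PP(\Top(S)=D)=\PP(\Gamma\cap S=D\mid\Gamma\cap S\neq\emptyset).
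\end{equation}
Suppose that $\PP(i\in\Gamma)=0$, and choose $j$ with $\PP(j\in\Gamma)>0$. Then~\eqref{top} with $S=\{i,j\}$ gives $X_i<X_j$ almost surely, contrary to stationarity. So $\PP(i\in\Gamma)>0$ for all $i$, and~\eqref{top} holds for every nonempty $S$.

For $\emptyset\neq D\subsetneq S$, inclusion--exclusion gives
\[\ind\{\Top(S)=D\}=\sum_{D'\subseteq D}(-1)^{\#(D\setminus D')}\ind\{M(S\setminus D')<M(S)\}.\]
By~\eqref{key}, each event on the right is independent of the ranking on $S\setminus D$. By linearity, so is the event on the left. By induction, the ranking of $(X_1,\ldots,X_n)$ equals $(D_1,\ldots,D_k)$ with probability
\[\prod_{j=1}^k\PP\big(\Top(D_j\cup\cdots\cup D_k)=D_j\big).\]
By~\eqref{top}, this is its probability in the model whose shocks are distributed as~$\Gamma$.\qed

\medskip
\emph{Proof of Corollary~\ref{cor_exch}}: An exchangeable sequence without ties has a uniform ranking, so it satisfies~\eqref{classical}.

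For the converse, let $\mathcal I$ be the invariant $\sigma$-field and let $F$ be the conditional distribution function of $X_1$ given $\mathcal I$. By the ergodic theorem, the empirical distribution functions converge uniformly to $F$ almost surely. An atom of $F$ would produce ties, so $F$ is continuous and
\begin{equation}\label{emp}
U_i:=F(X_i)=\lim_{N\to\infty}\frac1N\#\{m\leq N:X_m\leq X_i\}
\end{equation}
is uniform on $(0,1)$. In particular, the Ces\`aro means of $\PP(X_m<X_1)$ tend to $1/2$.

As there are no ties, the shocks in Theorem~\ref{thm_stat} are singletons. If $\{i\}$ has probability $\alpha_i$, then $\PP(X_j<X_i)=\alpha_i/(\alpha_i+\alpha_j)$. By stationarity, $\alpha_{i+1}/\alpha_i$ is a constant $\kappa$ that depends on neither $i$ nor $n$. Thus $\PP(X_m<X_1)=1/(1+\kappa^{m-1})$ for $m\geq2$, which forces $\kappa=1$. The ranking is therefore uniform.

By~\eqref{emp}, the sequence $U=\{U_i\}$ is a function of the ranking, so it is i.i.d. The ergodic theorem then gives $\EE[f(U)|\mathcal I]=\EE f(U)$ for bounded $f$, so $U$ is independent of $F$. Since $X_i=F^{-1}(U_i)$ almost surely, the $X_i$ are conditionally i.i.d. In the ergodic case $F$ is nonrandom.\qed

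\section{Proof of Theorems~\ref{thm_prob} and~\ref{thm_disc}}\label{sec4}

We first prove that~\eqref{pc} is necessary, by reducing to exchangeable sequences, and then construct the examples. Put $p_1=1$.

\medskip
\emph{Proof of~\eqref{pc} for exchangeable sequences}: Let $\{X_n\}$ be exchangeable with independent partial records, and let $\Gamma=\Top([n])$. By~\eqref{top}, for $1\leq c\leq n$ the ratio
\[\Phi(c):=\frac{\PP(\Gamma\cap[c]\neq\emptyset)}{\PP(1\in\Gamma)}=\frac1{\PP(X_1=M([c]))}\]
does not depend on $n$, and $1-p_c=\Phi(c-1)/\Phi(c)$ with $\Phi(0)=0$. We now argue as Gnedin and Pitman (2005) do. By exchangeability,
\[\Phi(j+1)-\Phi(j)=\PP(\Gamma\cap[j]=\emptyset\mid n\in\Gamma),\qquad 0\leq j<n.\]
For $n>j+l$, the $l^{th}$ difference of this sequence, multiplied by $(-1)^l$, is the conditional probability that $\Gamma$ misses $[j]$ and contains $j+1,\ldots,j+l$. The sequence is thus completely monotone and starts at $1$. By Hausdorff's moment theorem, it equals $\int(1-x)^j\Lambda(dx)$ for a probability measure $\Lambda$ on $[0,1]$. This is~\eqref{pc} with $\beta=0$.\qed

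\medskip
\emph{Proof of~\eqref{pc} in general}: Take tests from Lemma~\ref{lem_test}. Generate them by the quantile transform from i.i.d.\ uniform variables $u_1,u_2,\ldots$ that are independent of $\nu$. Each atom of $\nu$ corresponds to an interval $(s,t]$ of quantiles. On this interval, put $V(u)=t$ if the atom is rising and $V(u)=s$ if it is not. Elsewhere put $V(u)=u$. Then, almost surely, $V_j:=V(u_j)=b(Y_j)$, and for $i\neq j$ we have $Y_i\prec Y_j$ exactly when $u_i\leq V_j$.

Define the random operator $Kf(v)=\int_0^vf(V(u))\,du$, and let $v^a$ also denote multiplication by $v^a$. With $r_j=a_1+\cdots+a_j+j$, independence along the chain $[r_1]\subset\cdots\subset[r_k]$ of tests gives
\begin{equation}\label{oper}
\EE\Big[\prod_jV_j^{a_j};\,Y_1\prec\cdots\prec Y_k\Big]=\EE\big[(Kv^{a_k}\cdots Kv^{a_1})(1)\big]=\prod_jp_{r_j}.
\end{equation}
Let $\rho$ be the law of $V_1$, so that $p_r=\int w^{r-1}\rho(dw)$. Moments determine finite measures on $[0,1]^k$. Hence, for bounded measurable $f$,
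\begin{equation}\label{image}
\EE\big[f(V_1,\ldots,V_k);\,Y_1\prec\cdots\prec Y_k\big]=\int f\big((w_j\cdots w_k)_{j\leq k}\big)\prod_jw_j^{j-1}\rho(dw_j).
\end{equation}

If there are no rising atoms, then $\{V_j\}$ is an exchangeable real sequence with the same records as the tests, and the previous case applies. Otherwise, Lemma~\ref{lem_rise} gives a rising interval $(1-\beta,1]$, and $\rho\{1\}=\beta$. If $\beta=1$, then all $p_c=1$ and~\eqref{pc} holds. So assume that $0<\beta<1$.

Let $h(v)$ be the length of the rising interval with right endpoint $v$, or zero if there is none. Applying~\eqref{image} to $f=v_k^a\ind\{v_1=\cdots=v_k\}$ with $k\geq2$ gives
\[\EE\big[V_1^a\,h(V_1)^{k-1}\big]=\beta^{k-1}\EE V_1^{a+k-1}.\]
The cases $(k,a)=(2,1)$ and $(3,0)$ show that $\EE(h(V_1)-\beta V_1)^2=0$. So every rising interval has the form $((1-\beta)v,v]$, and for almost every $u$ the value $V(u)$ is either zero or the right endpoint of such an interval.

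These intervals are disjoint, so their right endpoints can be listed as $t_1=1,t_2,\ldots$ with $t_{j+1}\leq(1-\beta)t_j$. If the list is finite, we continue it with zeros. On $(t_{j+1},(1-\beta)t_j]$ we have $t_{j+1}\leq V(u)\leq u$, and therefore $V(u)=t_{j+1}$ almost everywhere.

Put $V'(u)=t_{j+1}$ on all of $(t_{j+1},t_j]$, and define $K'$ from $V'$ as $K$ was defined from $V$. Then
\begin{align*}
Kf(t_j)&=\sum_{l\geq j}\Big(\beta t_lf(t_l)+\big((1-\beta)t_l-t_{l+1}\big)f(t_{l+1})\Big)\\
&=\beta t_jf(t_j)+(1-\beta)K'f(t_j).
\end{align*}
Thus $K'=(K-\beta v)/(1-\beta)$ on the set $\{0,t_1,t_2,\ldots\}$.

The sequence $X_j'=V'(u_j)$ is exchangeable. Its chain probabilities are given by the middle term of~\eqref{oper}, with $K'$ in place of $K$. In that term, replacing the operator $K$ in front of $v^{a_j}$ by $v$ deletes $r_j$ from the chain and leaves the other $r_l$ unchanged. Expanding, we find that the chain probabilities of $\{X_j'\}$ are $\prod_jp'_{r_j}$, where $p_c'=(p_c-\beta)/(1-\beta)$.

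So $\{X_j'\}$ has independent partial records, and the exchangeable case gives~\eqref{pc} for some $\Lambda$ on $[0,1]$. Finally, $V'\leq1-\beta$, so
\[\int(1-x)^{c-1}\Lambda(dx)=\Phi(c)p_c'=\Phi(c)\,\EE(X_1')^{c-1}\leq c(1-\beta)^{c-1}.\]
Letting $c\to\infty$ shows that $\Lambda$ is carried by $[\beta,1]$.\qed

\medskip
\emph{Proof of existence in Theorem~\ref{thm_prob}}: Suppose first that $\beta=0$. Give a nonempty shock $D\subseteq[n]$ the probability
\[\frac1{\Phi(n)}\int x^{\#D-1}(1-x)^{n-\#D}\Lambda(dx).\]
The trace of this shock on $[n-1]$, conditioned to be nonempty, has the corresponding law for $n-1$. The resulting Marshall--Olkin rankings are therefore consistent and define a ranking of all positive integers. It is realized by letting $X_i$ be the sum of $2^{-j}$ over the $j$ ranked strictly below $i$. Taking $n=c$ and $D=\{c\}$ gives~\eqref{pc}.

Suppose now that $\beta>0$. Let $W,W_1,W_2,\ldots$ be i.i.d.\ with law proportional to $x^{-1}\Lambda(dx)$. Given these, in round $t$ each index is independently declared high with probability $\beta$, declared low with probability $W_t-\beta$, and otherwise missed. Let $\tau_n$ be the first round that does not miss $n$, and put
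\[X_n=-2\tau_n\pm\frac n{n+1},\]
with the plus sign if $n$ is high in that round.

Let $n=\max S$ and $c=\#S\geq2$, and let $\Pi$ be an event determined by the ranking on $S\setminus\{n\}$. Consider the first round. If $n$ is high, then $A(S)$ occurs, and this case is independent of $\Pi$. If $n$ is low, then $A(S)$ occurs exactly when the rest of $S$ is missed. If $n$ is missed, then $A(S)$ requires all of $S$ to be missed, and the construction starts afresh. Hence
\[\PP(\Pi\cap A(S))=\big(\beta+\EE[(W-\beta)(1-W)^{c-1}]\big)\PP(\Pi)+\EE[(1-W)^c]\,\PP(\Pi\cap A(S)).\]
So $A(S)$ is independent of $\Pi$, which gives independent partial records, and
\[1-\PP(A(S))=(1-\beta)\frac{1-\EE(1-W)^{c-1}}{1-\EE(1-W)^c}.\]
This is~\eqref{pc}, since $1-\EE(1-W)^c$ is a constant multiple of $\Phi(c)$.\qed

\medskip
\emph{Proof of Theorem~\ref{thm_disc}}: Let $\{X_n\}$ be i.i.d.\ with distribution function $F$ and independent partial records. The derivation of~\eqref{image} applies with $Y_j=X_j$ and $V_j=F(X_j-)$. For $k=2$, it says that for $\rho$-almost every $v>0$, the law of $V_1/v$ given $V_1<v$ is $\rho$.

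Let $Q$ be the closure of the range of $F$. The variable $V_1$ is a uniform variable rounded down to $Q$, so $Q=\operatorname{supp}\rho\cup\{1\}$. Comparing supports gives $Q\cap[0,v]=vQ$ for a dense set of $v\in Q\cap(0,1)$. Since $Q$ is closed, $Q\setminus\{0\}$ is closed under products and under quotients $x/v$ with $x\leq v$. Hence $\{\pm\log x:x\in Q\setminus\{0\}\}$ is a closed subgroup of $\mathbb R$. If this subgroup is $\mathbb R$, then $F$ is continuous. Otherwise $Q=\{0\}\cup\{q^j:j\geq0\}$ for some $q\in[0,1)$. The gaps of $Q$ are the jumps of $F$, so the distribution has the stated form.

Conversely, a continuous distribution gives a uniform ranking. The stated discrete law gives a Marshall--Olkin ranking: each shock contains each index independently with probability $1-q$, and empty shocks are discarded. Its record probabilities are $p_c=(1-q)q^{c-1}/(1-q^c)$.

The rounded sequence has this law with $q=e^{-1/m}$. Using $x/(e^x-1)\geq1-x/2$, we get
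\[\frac1c\geq p_c=\frac{e^{1/m}-1}{e^{c/m}-1}\geq\frac1c-\frac1{2m}.\]
We may drop a singleton from a chain, since its record event is certain. If $k\geq1$ sets remain, all of size at least two, then the two sides of~\eqref{classical} differ by at most $k2^{1-k}/(2m)\leq1/(2m)$.\qed

\end{document}
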